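# How Hard Is It to Compare Two CTL\* Modalities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard benchmark for CTL\* reasoners consists of formulas $uq\to vq$. Here $q$ is an atom and $u,v$ are *modalities*: strings over $A,E,X,F,G$ that are empty or begin with a path quantifier. We ask how hard such formulas can be. Without $X$ there are exactly 27 modalities up to equivalence. With $X$, validity is EXPTIME-complete, even when $u$ and $v$ belong to CTL. Thus CTL keeps its full complexity on formulas with one Boolean connective and two occurrences of one atom. We also classify all subsets of the five operators: the problem is PSPACE-complete if only $F$ or only $G$ is omitted, and is in P for every other proper subset.

## 1 Introduction

The branching-time logic CTL\* [6] combines the path quantifiers $A$ and $E$ with the operators of linear time. Its satisfiability problem is 2EXPTIME-complete [7, 17], and that of its fragment CTL is EXPTIME-complete [5]. Implemented decision procedures include the games of Friedmann, Latte and Lange [8] and the tableau of Reynolds [15].

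Reynolds compares the asymptotic behaviour of these procedures on four series of formulas taken from [8]. They are $\alpha_i\to\beta_i$, $\beta_i\to\alpha_i$ and their negations, where
$$\alpha_i=(AFG)^iq,\qquad \beta_i=(AFAG)^iq.$$
On some of these series the running times grow very quickly. Yet each formula only compares two strings of unary operators. In this paper we ask whether formulas of that shape can be intrinsically hard.

The four series are not, because $\alpha_i\equiv\alpha_1$ and $\beta_i\equiv\beta_1$. We show that no series without $X$ can do better: there are exactly 27 such modalities up to equivalence, of which 25 are products of CTL operators. This is a count in the tradition of Kuratowski's fourteen sets [10] and of Hamblin's fifteen tenses, which Kudlek [9] carried over to branching time. Finiteness is also known for chains of topological closure operators [1]. We know of no earlier count for the operators of CTL or CTL\*.

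Our main result is that allowing $X$ makes the problem EXPTIME-complete. The hard instances are CTL formulas that contain only five occurrences of $F$ or $G$. They also give satisfiable formulas of the benchmark shape whose tableaux must have superpolynomially long branches.

The closest earlier results are lower bounds for fragments of CTL. Meier, Mundhenk, Thomas and Vollmer [13] and Lück [11] restrict the temporal operators, the nesting depth and the kinds of Boolean connective. Rybakov and Shkatov [16] show that one atom suffices. All these reductions use an unbounded number of binary connectives to state the constraints of a computation. Ours uses one, with all five unary operators taken as primitive. One is the minimum, since a formula built from an atom by unary operators alone is both true and false in suitable one-state structures.

Without connectives, a computation has to be encoded in another way. The antecedent allows tokens to be launched along a path, but not too often. The consequent demands that some token always has a permitted age. The computation is then stored in the gaps between launches, and alternation comes from the moment at which the model fulfils one eventuality.

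Section 2 fixes notation and section 3 counts the modalities without $X$. Section 4 introduces the models that we need. Sections 5 to 7 give the reduction, and section 8 completes the classification.

## 2 Syntax and Semantics

We use the usual semantics of CTL\* over transition structures in which every state has a successor. A *fullpath* is an infinite path. The operators $F$ and $G$ include the present.

**Definition.** A *modality* is a word over $\{A,E,X,F,G\}$ that is empty or begins with $A$ or $E$. Write $u\le v$ if $uq\to vq$ is valid. Write $u=v$ if also $v\le u$. The empty word is $1$.

Each modality acts monotonically on sets of states, so $\le$ is compatible with concatenation. The *dual* $\bar u$ swaps $A$ with $E$ and $F$ with $G$. We have $\bar uq\equiv\neg u\neg q$, so $u\le v$ iff $\bar v\le\bar u$.

The eight *basic* modalities are
$$\Box=AX,\quad\Diamond=EX,\quad\mathsf a=AG,\quad\mathsf e=EF,\quad\mathsf f=AF,\quad\mathsf g=EG,\quad\mathsf s=AFG,\quad\mathsf t=EGF.$$
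Totality gives $\Box\le\Diamond$.

**Lemma 1.** Every modality can be rewritten in polynomial time as a product of basic modalities that uses no new letters.

*Proof.* Cut the word into blocks $Q\pi$, where $Q$ is a quantifier and $\pi\in\{X,F,G\}^*$. Along a fullpath, $\pi$ is equivalent to $X^k\pi'$ with $\pi'\in\{1,F,G,FG,GF\}$. Also $QX^k\pi'=(QX)^kQ\pi'$. Finally $AGF=\mathsf{af}$, $EFG=\mathsf{eg}$, and a lone quantifier has no effect on a state formula. ∎

From now on we treat modalities as such products, and $|u|$ is the number of factors.

## 3 Modalities without Next

**Theorem 2.** Every modality without $X$ is equivalent to exactly one of the following 27:

- the *local* modalities $1,\mathsf f,\mathsf g,\mathsf{fg},\mathsf{gf}$;
- the *forward* modalities $\mathsf a,\mathsf{fa},\mathsf s,\mathsf{afg},\mathsf{af},\mathsf{aea},\mathsf{aeafg},\mathsf{aeaf},\mathsf{aeg},\mathsf{aegf},\mathsf{ae}$;
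- the eleven *backward* modalities, which are the duals of the forward ones.

The products of $\mathsf a,\mathsf e,\mathsf f,\mathsf g$ give exactly the 25 entries other than $\mathsf s$ and $\mathsf t$.

*Proof.* The identities
$$\mathsf{ff}=\mathsf f,\quad\mathsf{ee}=\mathsf e,\quad\mathsf{ag}=\mathsf a,\quad\mathsf{sg}=\mathsf s,\quad\mathsf{fs}=\mathsf s,\quad\mathsf{faf}=\mathsf{af}$$
and their duals follow directly from the semantics. From $\mathsf a\le\mathsf{aea}\le\mathsf{ea}$ we get $\mathsf{eaea}=\mathsf{ea}$. We need four more identities, and in each case one inequality is trivial.

- $\mathsf{gfg}=\mathsf{fg}$. From a state satisfying $AFEGq$, follow any fullpath until $EGq$ first holds, and then follow a witness for $EGq$. The formula $AFEGq$ holds throughout.
- $\mathsf{sf}=\mathsf{af}$. If $AGAFq$ fails, we can reach a fullpath on which $q$, and hence $AFq$, is always false.
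- $\mathsf{es}=\mathsf{ea}$. If $EFAGq$ fails, then every reachable state starts a fullpath that meets $\neg q$ infinitely often.
- $\mathsf{fae}=\mathsf{ae}$. Suppose $AFAGEFq$ holds and $x$ is reachable. A fullpath through $x$ meets $AGEFq$. Whether it does so before or after $x$, the state $x$ satisfies $EFq$.

We show that the list is closed under multiplication on the left by $\mathsf a,\mathsf e,\mathsf f,\mathsf g,\mathsf s,\mathsf t$. By duality we need only consider local and forward entries.

The local entries are closed under $\mathsf f$ and $\mathsf g$. Multiplying them by $\mathsf a$ gives $\mathsf a,\mathsf{af},\mathsf{afg}$, and multiplying them by $\mathsf s$ gives $\mathsf s,\mathsf{af},\mathsf{afg}$. The cases of $\mathsf e$ and $\mathsf t$ are dual.

A forward entry $w$ always denotes a set closed under successors. Hence $\mathsf aw=\mathsf gw=w$, $\mathsf sw=\mathsf fw$ and $\mathsf tw=\mathsf ew$. By the identities, $\mathsf fw=w$ unless $w=\mathsf a$. They also show that $\mathsf ew$ is one of $\mathsf{ea},\mathsf{eafg},\mathsf{eaf},\mathsf{eaeg},\mathsf{eaegf},\mathsf{eae}$, all of which are backward. This proves closure. The same calculation shows that products of $\mathsf a,\mathsf e,\mathsf f,\mathsf g$ stay among the 25 entries.

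It remains to separate the entries. Let $\top$ and $\bot$ be states whose only successors are themselves, with $q$ true and false respectively. Every modality holds at $\top$ and fails at $\bot$. Consider a root with these two successors. There the forward entries are false, the backward entries are true, and the local entries agree with $q$. So the three groups are disjoint. On linear structures the local entries become $q,Fq,Gq,FGq,GFq$, which are inequivalent.

For the forward entries we use the following structures, each evaluated at the first state mentioned.

- $M_1$ has a $\neg q$-state whose only successor is $\top$.
- $M_2$ has a $q$-state with a self-loop and an edge to the root of $M_1$.
- $M_3$ is $M_1$ with a self-loop at its root.
- $C$ has a $q$-state and a $\neg q$-state with edges in both directions. The structures $C^+$, $C^-$ and $C^\pm$ add a self-loop at the first state, the second state and both states respectively.

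| | $\mathsf a$ | $\mathsf{fa}$ | $\mathsf s$ | $\mathsf{afg}$ | $\mathsf{af}$ | $\mathsf{aea}$ | $\mathsf{aeafg}$ | $\mathsf{aeaf}$ | $\mathsf{aeg}$ | $\mathsf{aegf}$ | $\mathsf{ae}$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $M_1$ | 0 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $M_2$ | 0 | 0 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $M_3$ | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 | 1 | 1 |
| $C$ | 0 | 0 | 0 | 0 | 1 | 0 | 0 | 1 | 0 | 1 | 1 |
| $C^+$ | 0 | 0 | 0 | 1 | 1 | 0 | 1 | 1 | 1 | 1 | 1 |
| $C^-$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 1 |
| $C^\pm$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 1 |

The columns are distinct. The backward entries are then distinct by duality. ∎

In particular $\mathsf{ss}=\mathsf s$ and $\mathsf{fafa}=\mathsf{fa}$, which is the collapse of the series $\alpha_i$ and $\beta_i$.

## 4 Tails and Label Trees

Fix a product $u$ of $\Box,\Diamond,AG,EG$ and $AF$. Its *tails* are the formulas $u'q$, where $u'$ is a suffix of the product. A *direction* is either a tail beginning with $\Diamond$ or $EG$, or an extra symbol $*$.

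**Definition (label tree).** The nodes are the finite sequences of directions, and each node is labelled by a set of tails. The root receives $uq$. If a node has label $\Gamma$, then its child in direction $d$ receives:

- $\chi$, if $\Box\chi\in\Gamma$ or $d=\Diamond\chi\in\Gamma$;
- $AG\chi$, if $AG\chi\in\Gamma$;
- $EG\chi$, if $d=EG\chi\in\Gamma$;
- $AF\chi$, if $AF\chi\in\Gamma$ and $\chi\notin\Gamma$.

Whenever $AG\chi$ or $EG\chi$ is in a label, we add $\chi$. When $AF\chi$ is in a label, we may choose to *release* it by adding $\chi$. The atom $q$ is true exactly at the nodes whose labels contain it.

Induction on the length of tails gives the following.

**Lemma 3.** If no formula $AF\chi$ stays unreleased forever along a branch, then every formula in a label is true at its node.

If $u$ has no factor $AF$, then there are no choices to make. In that case let $M_u$ be the finite structure obtained by identifying nodes with equal labels. Lemma 3 holds for it too. It is a canonical model, of the kind used to decide containment of path queries [14].

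**Lemma 4.** Let $u$ be a product of $\Box,\Diamond,AG,EG$, and let $v$ be any modality. Then $u\le v$ iff $vq$ holds at the root of $M_u$.

*Proof.* The root satisfies $uq$, which gives one direction.

For the other, relate a label $\Gamma$ to a state $x$ of an arbitrary structure when $x$ satisfies all of $\Gamma$. Each successor of $\Gamma$ is then related to some successor of $x$. Each successor of $x$ is related to the $*$-successor of $\Gamma$. So fullpaths can be matched in both directions. Moreover $q\in\Gamma$ implies that $q$ holds at $x$. By induction on $v$, truth of $vq$ passes from $\Gamma$ to $x$. The root is related to every state that satisfies $uq$. ∎

For example, $AG\,\Diamond\Diamond\Box\le\Diamond\Diamond\,EG\,AF$. By steering for two steps we can make $\Box q$ true. That secures $AFq$ for two moments, which is just long enough to do it again. On the other hand $AG\,\Diamond\Diamond\Diamond\Box\not\le\Diamond\Diamond\Diamond\,EG\,AF$. In the label tree the three diamonds need different directions, so two attempts cannot overlap. Our reduction elaborates this kind of scheduling.

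## 5 The Spacing Game

We reduce from a relative of the corridor tiling games of Chlebus [4]. All intervals below are intervals of integers.

**Definition (spacing game).** An instance consists of integers $c\ge1$ and $n\ge3$, initial *gaps* $\sigma_1,\dots,\sigma_{n+1}\in[0,2c)$, and sets $S_j\subseteq[0,2cn]$ for $j\in J=\{1,2,n\}$. For $i=n+2,n+3,\dots$, Refuter chooses a bit $b$, and then Prover chooses $\sigma_i\in[bc,(b+1)c)$. Put
$$\Sigma_j(i)=\sigma_{i-j+1}+\dots+\sigma_i.$$
Prover wins if $\Sigma_j(i)\in S_j$ for all $i\ge n$ and all $j\in J$. In the *solitaire* version $b$ is always $0$.

This is a safety game, so one of the players has a winning strategy.

**Lemma 5.** For a suitable constant $c$, deciding whether Prover wins is EXPTIME-hard. For a suitable constant $c$, the solitaire version is PSPACE-hard.

*Proof.* By [3] and padding, some alternating Turing machine has an EXPTIME-hard language, works in linear space and always halts. Routine changes put it in the following form.

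- The tape is a ring of $n\equiv3\pmod4$ cells, with $n$ linear in the input length.
- The head moves clockwise at every step. A left move is simulated by a trip round the ring.
- At each step Refuter chooses a bit $b$. Prover then chooses a new state and a symbol to write from a set $\Delta(\text{state},\text{symbol read},b)$.
- Accepting states run forever, rejecting states have no moves, and the first two steps involve no choice.

The input is accepted iff Prover can keep the machine running forever.

A *record* is a tuple consisting of a counter modulo 4, a bit, a symbol read, a new state and a symbol written. For $j\in J$, let $H_j$ be the set of pairs $(\gamma,\gamma')$ of records such that:

- the counter of $\gamma'$ exceeds that of $\gamma$ by $j$ modulo 4;
- if $j=1$, then $\gamma'$ describes a legal step from the new state of $\gamma$;
- if $j=n$, then $\gamma'$ reads the symbol that $\gamma$ writes.

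Let $\gamma_0,\dots,\gamma_{n-1}$ be dummy records with consecutive counters that write the initial tape and end in the initial state. Let $\gamma_n,\gamma_{n+1}$ describe the first two steps. The runs of the machine correspond to the continuations satisfying $(\gamma_{i-j},\gamma_i)\in H_j$ for all $i\ge n$ and $j\in J$.

Suppose there are $k$ records. Give them the distinct codes $o(\gamma)\in\{4^0,\dots,4^{k-1}\}$, and put $c=4^k$. Encode a sequence of records by the gaps
$$\sigma_i=c\cdot\mathrm{bit}(\gamma_i)+\big((o(\gamma_i)-o(\gamma_{i-1}))\bmod c\big).$$
This defines the initial gaps. Let $S_j$ contain the numbers in $[0,2cn]$ that are congruent modulo $c$ to $o(\gamma')-o(\gamma)$ for some $(\gamma,\gamma')\in H_j$. For $j=1$ we also require the number to lie in $[bc,(b+1)c)$, where $b=\mathrm{bit}(\gamma')$.

The sums telescope modulo $c$, so the encoding of a run satisfies all the constraints.

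Conversely, suppose that $\sigma_1,\dots,\sigma_{i-1}$ encode a run $\gamma_0,\dots,\gamma_{i-1}$ and that $\sigma_i$ satisfies the three constraints. Let $(\mu_j,\nu_j)\in H_j$ be witnesses. For each $j\in J$,
$$\sigma_i+o(\gamma_{i-1})\equiv o(\gamma_{i-j})+o(\nu_j)-o(\mu_j)\pmod c.$$
A sum of three codes is less than $c$, and its base 4 digits determine its terms. So the formal integer combination $\gamma_{i-j}+\nu_j-\mu_j$ is the same for all three $j$.

The counters show that $\mu_j\ne\nu_j$ and that $\gamma_{i-1},\gamma_{i-2},\gamma_{i-n}$ are distinct. Suppose that $\mu_j\ne\gamma_{i-j}$ for some $j$. Then the common combination has a negative coefficient, so nothing cancels for any $j$. Its positive part has two terms but contains three distinct records, which is impossible.

Hence $\mu_j=\gamma_{i-j}$ for all $j$, and the three $\nu_j$ are a single record $\gamma_i$. This record continues the run, carries Refuter's bit and is encoded by $\sigma_i$. So the game simulates the machine.

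For the solitaire version, start from a deterministic linear-space machine with a PSPACE-hard language, and let all bits be $0$. ∎

## 6 Building an Implication

Fix an instance of the spacing game. Put
$$D=2c(n+2),\qquad N=13D,\qquad B=7D,\qquad\rho=8D,$$
$$W=(n+1)N+5D-1,\qquad Z=W+D+2,\qquad K=Z+\rho-1.$$
Any sum of at most $n+2$ numbers from $[0,2c)$ is less than $D$.

### 6.1 The antecedent and the test

The antecedent is
$$u=AG\;\Diamond^B\;\Box^W\Diamond\;AF\;\Box^K\Diamond\;\Box^{D+1}.$$
We name some of its tails:
$$r_p=\Box^{K-p}\Diamond\Box^{D+1}q\quad(0\le p\le K),\qquad h=AFr_0,\qquad m_p=\Box^{W-p}\Diamond h\quad(0\le p\le W).$$

Define five *offsets*
$$\varepsilon_0=c-1,\qquad\varepsilon_1=2c-1,\qquad\xi_1=2D,\qquad\xi_2=3D,\qquad\xi_n=4D.$$
Let $P\subseteq[0,W)$ be the union of the following sets:

- $[0,c)$;
- $[N-D,2N)$, with the five points $N+\varepsilon_b$ and $N+\xi_j$ removed;
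- $(j+1)N+\xi_j+S_j$, for each $j\in J$.

Let $z_0\in\{\Box,\Diamond\}^{W+1}$ have $\Diamond$ as its $k$th letter iff $W+1-k\in P$. Its first letter is $\Box$. Put
$$z=z_0\Diamond^D\Box,\qquad\theta=z\,AF\,\Diamond\,AF\,q,$$
so that $|z|=Z$.

**Definition.** The *covering* tails are $m_p$ for $p\in P$, the formula $h$, and $r_p$ for $p\le\rho+D$ with $p\ne\rho$.

**Lemma 6.**
(a) Every covering tail implies $\theta$.
(b) Suppose that a node of a label tree for $u$ has no covering tail in its label, and that below this node $h$ is released as soon as it appears. Then $\theta$ is false at the node.

*Proof.* (a) Put $\psi=AF\Diamond AFq$. On any fullpath from a state satisfying $h$, the formula $\Diamond AFq$ holds at some time $\ge K$. Since $K\ge Z$, the formula $h$ implies $\Box^k\psi$ for every $k\le Z$. In particular it implies $\theta$.

For $p\in P$ it follows that $m_p$ implies $\Box^{k-1}\Diamond\Box^{Z-k}\psi$, where $k=W+1-p$. The $k$th letter of $z$ is $\Diamond$, so this implies $\theta$.

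For $p<\rho$ we have $K-p\ge Z$, so $r_p$ implies $\Box^Z\psi$.

For $p=\rho+k$ with $1\le k\le D$, we have $r_p=\Box^{Z-k-1}\Diamond\Box^k(\Box^{D+1-k}q)$. The letter of $z$ in position $Z-k$ is $\Diamond$, and $\Box^{D+1-k}q$ implies $\psi$. So again $\theta$ follows.

(b) We have $\neg\theta\equiv\bar z\,EG\,\Box\,EG\,\neg q$. Use the direction $*$ for every existential choice in this formula. It then suffices to show that $q$ is absent at the end of each sequence of more than $Z$ directions with these two properties:

- step $k\le Z$ is $*$ whenever the $k$th letter of $z$ is $\Box$;
- at most one step after step $Z$ differs from $*$.

An occurrence of $q$ at the end would descend either from a tail other than $uq$ in the starting label, or from a copy of $\Diamond^Bm_0$ created later. Passing a diamond requires a direction other than $*$. We go through the possibilities.

- A tail $\Diamond^km_0$ with $k\ge1$ is lost at step 1.
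- A later copy of $\Diamond^Bm_0$ passes the diamond in front of $h$ no earlier than step $B+W+2>Z$. It therefore needs two steps other than $*$ after step $Z$.
- A tail $m_p$ with $p\notin P$ is lost at step $W+1-p$.
- The tail $r_\rho$ is lost at step $K-\rho+1=Z$.
- The tails $r_p$ with $p>\rho+D$, and the tails $\Box^kq$, are lost or become $q$ within $Z$ steps. The atom $q$ is not passed on.

So $q$ is absent. ∎

### 6.2 The consequent

Along a path, step $k$ leads from time $k-1$ to time $k$. A sequence of gaps determines the times
$$\tau_0=B,\qquad\tau_i=\tau_{i-1}+N+\sigma_i,\qquad T_i=\tau_i+N.$$
Put $t^*=T_n+2D$. Let $y\in\{\Box,\Diamond\}^{t^*}$ have $\Diamond$ as its $k$th letter iff $\tau_i-B<k\le\tau_i$ for some $i\le n+1$. This depends only on the initial gaps. The consequent is
$$v=y\;EG\;z\;AF\,\Diamond\,AF,$$
so $vq=y\,EG\,\theta$. For constant $c$, both $u$ and $v$ have length $O(n^2)$ and can be written down in polynomial time.

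We think of $m_p$ as a *token* of age $p$. Token $i$ is *launched* at time $\tau_i$, when $m_0$ holds. It may be *delivered*, turning into $h$, at time $\tau_i+W+1$. The definitions give three facts for $i\ge n$.

1. $\tau_{i+1}=T_i+\sigma_{i+1}$ and $T_{i+1}=T_i+N+\sigma_{i+1}$.
2. At time $T_i+\xi$, token $i-k$ has age $(k+1)N+\xi+\Sigma_k(i)$, for $0\le k\le n$.
3. Token $i-n$ is due for delivery at time $\delta_i=T_i+5D-\Sigma_n(i)$, which lies in $(T_i+4D,\,T_i+5D]$.

Token $i$ has an age in $P$ throughout $[T_i-D,T_i+N)$, except at the five *checkpoints* $T_i+\xi_j$ and $T_i+\varepsilon_b$. At a checkpoint, some other token has to keep $\theta$ true. The three checkpoints $T_i+\xi_j$ test the sums. The other two carry out Refuter's move.

## 7 Soundness and Completeness

**Lemma 7.** If Prover wins, then $u\le v$.

*Proof.* Start at a state satisfying $uq$. We build a fullpath. An adversary chooses the successor at those steps $k\le t^*$ where $y$ has $\Box$, and we choose all other steps. It suffices to make $\theta$ true at every time from $t^*$ on.

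The formula $\Diamond^Bm_0$ holds at every reachable state. So we can launch a token at time $\tau$ if we control the $B$ steps ending at $\tau$. After that, $m_p$ holds at time $\tau+p$ for all $p\le W$, however the path continues. The word $y$ allows us to launch tokens $0,\dots,n+1$ in this way.

For $i=n,n+1,\dots$ we do the following.

- At step $\delta_i$ we deliver token $i-n$, by moving to a successor that satisfies $h$. Let $\lambda$ be the first time $\ge\delta_i$ at which $r_0$ holds. It exists however the path continues. Then $h$ holds throughout $[\delta_i,\lambda]$, and $r_p$ holds at time $\lambda+p$ for all $p\le K$.
- At time $T_{i+1}-B$ we put $b=0$ if $\lambda=T_{i+1}+\varepsilon_0-\rho$, and $b=1$ otherwise. We can tell which case applies, since $\varepsilon_0-\rho<-B$.
- We let $\sigma_{i+2}$ be the reply of Prover's winning strategy to $b$, and launch a token at $\tau_{i+2}=T_{i+1}+\sigma_{i+2}$.

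The steps used for this launch come after $T_i+6D$ and before $T_{i+1}+D$. They therefore lie strictly between $\delta_i$ and $\delta_{i+1}$, and no step is needed for two purposes.

By Lemma 6(a) it is enough to find a true covering tail at each time $\ge t^*$. The intervals $[T_i-D,T_i+N)$ for $i\ge n$ include all these times, so only the checkpoints need attention.

At $T_i+\xi_j$, token $i-j$ has age $(j+1)N+\xi_j+\Sigma_j(i)$. This is in $P$ because $\Sigma_j(i)\in S_j$.

At $T_{i+1}+\varepsilon_b$, where $b$ is the bit chosen above, token $i+2$ has age $\varepsilon_b-\sigma_{i+2}\in[0,c)$.

The remaining checkpoint is $t=T_{i+1}+\varepsilon_{1-b}$. If $t\le\lambda$, then $h$ holds at $t$. Otherwise put $p=t-\lambda$. We have
$$p\le T_{i+1}+\varepsilon_1-\delta_i=\rho+\sigma_{i+1}+\varepsilon_1+\Sigma_n(i)<\rho+D,$$
so $r_p$ holds at $t$. If $b=0$ then $p=\rho+c$. If $b=1$ then $p\ne\rho$ by the choice of $b$. In both cases $r_p$ is covering. ∎

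**Lemma 8.** If Refuter wins, then $u\not\le v$.

*Proof.* We specify when $h$ is released in a label tree for $u$. Call a branch *admissible* if it takes direction $*$ at every step $k\le t^*$ where $y$ has $\Box$. On each admissible branch we will select a node at some time $\ge t^*$, called its *stop*, whose label has no covering tail. Below a stop, and on inadmissible branches, $h$ is released at once. Each decision will depend only on the branch so far.

This is enough. Every occurrence of $h$ will be released, so the root satisfies $uq$ by Lemma 3. By Lemma 6(b), the root also satisfies $\bar y\,AF\neg\theta$, which is equivalent to $\neg vq$.

On a branch, a *launch* is a time at which $m_0$ is in the label. A launch at $\tau$ requires the directions $\Diamond^Bm_0,\dots,\Diamond m_0$ at the $B$ steps ending at $\tau$. These directions are distinct, so any two launches are at least $B$ apart.

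We follow an admissible branch in rounds $i=n,n+1,\dots$. Round $i$ begins at time $T_i+2D$, with the following invariant.

- (I1) The gaps $\sigma_1,\dots,\sigma_{i+1}$ are consistent with Refuter's winning strategy.
- (I2) All launches before time $\tau_{i+1}+B$ are among $\tau_0,\dots,\tau_{i+1}$.
- (I3) Tokens numbered below $i-n$ give rise to no covering tail from now on.

This holds for $i=n$, by the shape of $y$. Some of the listed tokens may be absent from the branch, which only removes formulas from its labels. Round $i$ has two cases.

*Case 1: $\Sigma_j(i)\notin S_j$ for some $j\in J$.* Stop at time $T_i+\xi_j$, for the least such $j$. This is before both $\delta_i$ and $\tau_{i+1}+B$. So only tokens $i-n,\dots,i+1$ matter, and none of them has been delivered.

Token $i+1$ has age in $(D,4D]$ and token $i$ has age $N+\xi_j$. Neither age is in $P$. For $1\le k\le n$, token $i-k$ has age $(k+1)N+\xi_j+\Sigma_k(i)$. Since $\Sigma_k(i)<D$, this is in $P$ only if $k=j$ and $\Sigma_j(i)\in S_j$. Hence the label has no covering tail.

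*Case 2: all three constraints hold at $i$.* Let $b$ be Refuter's next bit, and put $t=T_{i+1}+\varepsilon_b$. If $h$ appears at time $\delta_i$, release it at time $t-\rho$. This is possible because $t-\rho\ge T_i+5D\ge\delta_i$.

Suppose first that there is no launch in $(t-c,t]$. Then stop at time $t$. The tokens at that time are as follows.

- Any token launched after $\tau_{i+1}$ has age in $[c,7D)$, by (I2).
- Token $i+1$ has age $N+\varepsilon_b$.
- Tokens $i+1-n,\dots,i$ have not been delivered. Their ages are at least $2N$, with remainder less than $D$ modulo $N$.
- Token $i-n$ has been lost or has become $r_\rho$.

None of these ages is in $P$, and $r_\rho$ is not covering. With (I3), this shows that the label has no covering tail.

Suppose instead that there is a launch in $(t-c,t]$. Call it $\tau_{i+2}$. Then $\sigma_{i+2}=\tau_{i+2}-T_{i+1}$ is a legal reply to $b$, so (I1) is preserved.

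Any launch in $[\tau_{i+1}+B,\tau_{i+2})$ would be within $N+2c-B<B$ of $\tau_{i+2}$. So there is none, and (I2) is preserved.

By time $T_{i+1}+2D$, token $i-n$ has been lost or has gone past $r_{\rho+D}$. So (I3) is preserved, and round $i+1$ begins.

A branch with no stop would give a play that follows Refuter's winning strategy and satisfies every constraint. Hence every admissible branch has a stop. ∎

## 8 Complexity and Comparisons

Two more lemmas deal with the smaller sets of operators.

**Lemma 9.** Deciding $u\le v$ for products of $\Box,\Diamond,AG,EG$ is PSPACE-complete.

*Proof.* For the upper bound we use Lemma 4. States of $M_u$ take polynomial space to write, and their successors are easy to compute. Each factor of $v$ is evaluated by inspecting successors, or by searching for a path or a lasso, with recursive calls for its argument. By Savitch's theorem each level of the recursion takes polynomial space, and there are $|v|$ levels.

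For hardness we start from a solitaire instance. We use section 6 with these changes:
$$N+\varepsilon_1\in P,\qquad h=\Box^{W+1}EGq,\qquad\theta=z_0\,\Box\,\Diamond^Wq.$$
As before, $m_p=\Box^{W-p}\Diamond h$, $uq=AG\Diamond^Bm_0$ and $vq=y\,EG\,\theta$. The covering tails are now just the $m_p$ with $p\in P$.

Lemma 6(a) still holds. Indeed, for $k=W+1-p$, the tail $m_p$ implies $\Box^{k-1}\Diamond\Box^{W+1}\Diamond^{W+1-k}q$. This implies $\theta$ when $p\in P$.

For Lemma 6(b), consider $2W+2$ steps that take $*$ wherever $z_0\Box$ has $\Box$. The atom $q$ is in the final label only if $EGq$ is. There are three possible sources.

- A tail $\Diamond^km_0$ with $k\ge1$, whenever it is created, needs at least $2W+3$ steps to become $EGq$.
- A tail $m_p$ with $p\notin P$ is lost at step $W+1-p$.
- A tail $\Box^kEGq$ becomes $EGq$ by time $W+1$ and is lost at step $W+2$.

So $q$ is absent. The proofs of Lemmas 7 and 8 now apply with $b=0$ throughout. Releases are omitted, tokens older than $W$ are ignored, and $T_i+\varepsilon_1$ is no longer a checkpoint. ∎

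**Lemma 10.** Deciding $u\le v$ for modalities without $A$ is in P.

*Proof.* These modalities are products of $\Diamond,\mathsf e,\mathsf g,\mathsf t$. Let $w,w'$ range over $\{\Diamond,\mathsf g\}^*$. We have $\Diamond\mathsf e=\mathsf e\Diamond$, $\mathsf{ee}=\mathsf e$ and $\mathsf{te}=\mathsf{ge}$. A set denoted by $\mathsf{ge}w$ or $\mathsf tw$ is closed under predecessors and contains a successor of each of its members. It is therefore fixed by all four operators. So each modality reduces to one of the forms
$$w,\qquad\mathsf ew,\qquad\mathsf{ge}w,\qquad\mathsf tw.$$

Each non-empty label of $M_w$ is generated by a single tail, so $M_w$ has at most $|w|+2$ states. Basic modalities can be evaluated on an explicit structure in polynomial time. Thus Lemma 4 settles the case $u=w$.

Suppose that $u$ has one of the other three forms. If $v=w'$, then $u\not\le v$. Indeed, $w'q$ requires a $q$-state within $|w'|$ steps, while $uq$ holds at the start of any line of $\neg q$-states ending in $\top$. So assume that $v$ is $\mathsf ew'$, $\mathsf{ge}w'$ or $\mathsf tw'$. Then $\mathsf ev=v$, so $\mathsf ew\le v$ iff $w\le v$.

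The remaining cases are $u=\mathsf{ge}w$ and $u=\mathsf tw$. Put $\ell=|w'|+1$ and $M=M_{\Diamond^\ell w}$. For $0\le j\le\ell$, let $x_j$ be the state of $M$ generated by $\Diamond^jwq$. Form $M^+$ by adding one edge: $x_\ell\to x_\ell$ if $u=\mathsf{ge}w$, and $x_0\to x_\ell$ if $u=\mathsf tw$. Then $uq$ holds at $x_\ell$ in $M^+$. We claim that $u\le v$ iff $vq$ also holds there.

One direction is clear, so suppose that $vq$ holds there. No $q$-state lies within $|w'|$ steps of $x_\ell$, so no tail of $w'$ holds at $x_\ell$. By induction on tails, $w'q$ holds at the same states in $M$ and $M^+$. Since $v\le\mathsf ew'$, Lemma 4 gives $\Diamond^\ell w\le\mathsf ew'$. Also $u\le\mathsf{ge}w\le\mathsf{ge}\Diamond^\ell w$. Hence $u\le\mathsf{ge}w'\le\mathsf ew'$.

This leaves $v=\mathsf tw'$. Take a fullpath from $x_\ell$ in $M^+$ that meets $w'q$ infinitely often.

If it uses the new edge finitely often, Lemma 4 gives $\Diamond^\ell w\le v$. Then $u\le\mathsf e\Diamond^\ell w\le v$.

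Otherwise it stays among $x_0,\dots,x_\ell$. It cannot stay at $x_\ell$, where $w'q$ fails. So $u=\mathsf tw$, and $w'q$ holds at some $x_j$. Lemma 4 gives $\Diamond^jw\le w'$, and therefore $\mathsf tw\le\mathsf t\Diamond^jw\le\mathsf tw'$. ∎

**Theorem 11.** Let $O\subseteq\{A,E,X,F,G\}$. For modalities $u,v$ spelled with letters from $O$, deciding the validity of $uq\to vq$ is:

1. EXPTIME-complete if $O$ contains all five letters, even for CTL formulas with five occurrences of $F$ or $G$ in total;
2. PSPACE-complete if $O$ is $\{A,E,X,F\}$ or $\{A,E,X,G\}$;
3. in P in all other cases.

*Proof.* (1) Hardness follows from Lemmas 5, 7 and 8.

For the upper bound, each basic modality is expressed by a $\mu$-calculus formula that uses its argument once. For example, $EGF\chi\equiv\nu Y.\mu Y'.\Diamond((\chi\wedge Y)\vee Y')$. Totality of the reachable part is expressible too. So $uq\wedge\neg vq$ has a translation of linear size, and satisfiability for the $\mu$-calculus is in EXPTIME [7].

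(2) This is Lemma 9 together with duality.

(3) If $X\notin O$, the calculation in Theorem 2 reduces both sides to entries of a fixed finite table. If $A\notin O$ or $E\notin O$, use Lemma 10 and duality. If $F,G\notin O$, each label of $M_u$ has at most one formula, so Lemma 4 gives a polynomial test. ∎

Finally we return to the tableau of [15]. It is a finite tree with *up-links* from nodes to their ancestors. The soundness lemma of that paper shows that a successfully finished tableau for a formula is, with its successor edges, a model of that formula.

**Corollary 12.** There are satisfiable formulas $\neg(u_nq\to v_nq)$ of length $O(n^2)$ for which every successfully finished tableau has a branch of length $2^{\Omega(n)}$.

*Proof.* Apply the reduction to a deterministic machine that runs for $2^{\Omega(n)}$ steps on a ring of $n$ cells and then rejects. The negated implication is satisfiable by Lemma 8.

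In any model of it, carry out the construction of Lemma 7 against an adversary who keeps the remaining tail of $vq$ false. The state at time $t^*$ then falsifies $EG\theta$. Prover can satisfy the constraints for as long as the machine runs, so $\theta$ stays true for $2^{\Omega(n)}$ further steps. No state repeats in this stretch, since a repetition would witness $EG\theta$.

Now consider a tree with up-links whose branches have at most $k$ nodes. On a path without repetitions, each up-link must lead strictly above all nodes visited so far. Such a path therefore consists of at most $k$ descents and has at most $k^2$ nodes. Hence $k=2^{\Omega(n)}$. ∎

## 9 Conclusion

Comparing two modalities is a finite problem without $X$, and is as hard as all of CTL with it. The series used in [8, 15] test whether a reasoner can exploit a few absorption laws. The formulas of section 6 have the same shape, but no simplifier running in polynomial time can decide them all.

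We have not determined the complexity of equivalence of two modalities containing $X$. Theorem 11 places it in EXPTIME, but our lower bound concerns implication only. It would also be useful to find smaller hard instances, since the constants in Lemma 5 are too large for experiments. The same questions can be asked about strings of coalition operators in ATL\* [2].

## References

1. T. Banakh, O. Chervak, T. Martynyuk, M. Pylypovych, A. Ravsky, M. Simkiv. Kuratowski monoids of $n$-topological spaces. *Topological Algebra and its Applications* 6, 2018.
2. R. Alur, T. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49, 2002.
3. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
4. B. Chlebus. Domino-tiling games. *J. Comput. Syst. Sci.* 32, 1986.
5. E. A. Emerson, J. Halpern. Decision procedures and expressiveness in the temporal logic of branching time. *J. Comput. Syst. Sci.* 30, 1985.
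6. E. A. Emerson, J. Halpern. "Sometimes" and "not never" revisited. *J. ACM* 33, 1986.
7. E. A. Emerson, C. Jutla. The complexity of tree automata and logics of programs. *SIAM J. Comput.* 29, 1999.
8. O. Friedmann, M. Latte, M. Lange. A decision procedure for CTL\* based on tableaux and automata. IJCAR 2010.
9. M. Kudlek. On Hamblin's 15 tense theorem. *J. Applied Non-Classical Logics* 20, 2010.
10. K. Kuratowski. Sur l'opération $\bar A$ de l'Analysis Situs. *Fund. Math.* 3, 1922.
11. M. Lück. Quirky quantifiers: optimal models and complexity of computation tree logic. arXiv:1510.08786.
12. W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4, 1970.
13. A. Meier, M. Mundhenk, M. Thomas, H. Vollmer. The complexity of satisfiability for fragments of CTL and CTL\*. *Int. J. Found. Comput. Sci.* 20, 2009.
14. G. Miklau, D. Suciu. Containment and equivalence for a fragment of XPath. *J. ACM* 51, 2004.
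15. M. Reynolds. A faster tableau for CTL\*. GandALF 2013, arXiv:1307.4468.
16. M. Rybakov, D. Shkatov. Complexity and expressivity of branching- and alternating-time temporal logics with finitely many variables. ICTAC 2018, arXiv:1810.09142.
17. M. Vardi, L. Stockmeyer. Improved upper and lower bounds for modal logics of programs. STOC 1985.
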